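# Large-Scale Regularized Least Squares Can Match Every Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of regularized least squares with a random sensing matrix can be computed precisely for many regularization functions. We ask what is lost by using an estimator of this form at all. For the quadratic risk, asymptotically nothing is lost. Given any estimator, there is one regularization function, independent of the matrix and the observations, that does at least as well at every true vector of bounded signal-to-noise ratio. The comparison allows a vanishing additive error and a vanishing change in the noise level. For Gaussian matrices these errors do not depend on the ambient dimension. In particular, regularized least squares attains the minimax risk, with the exact constant, over every bounded star-shaped set. For bounded entries and proportional dimensions, the result is universal in the law of the matrix. For the $\ell_1$ error, it is false.

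## 1 Introduction

A standard way to recover a vector from noisy linear measurements is to solve

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|^2+f(x),\tag{1}$$

where the regularization function $f:\mathbb R^n\to(-\infty,\infty]$ is fixed before the data are seen. We consider the model

$$y=Ax_0+\sigma\nu.\tag{2}$$

Here $\nu\in\mathbb R^m$ is standard Gaussian. The $m\times n$ matrix $\sqrt m A$ is independent of $\nu$ and has i.i.d. centered entries of unit variance.

Panahi and Hassibi [1] determine the limiting error of (1) for a class of convex $f$, and prove that it does not depend on the law of the entries. They then tune the LASSO for the $\ell_2$ and $\ell_1$ errors. We ask how far such tuning can go when the whole function $f$ is free:

*Given an arbitrary estimator, is there a single $f$ for which (1) is at least as accurate at every $x_0$?*

The competitor may use cross-validation, message passing or exhaustive search, whereas (1) sees the data only through the norm of the residual. Also, $x_0$ is deterministic, so a loss at one vector cannot be offset by a gain at another. Nevertheless, the answer is yes for the squared $\ell_2$ error. It is no for the $\ell_1$ error.

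### 1.1 Previous Work

Precise error formulas for convex $f$ and Gaussian matrices were obtained in [2, 3], and for some non-convex problems under a stability condition in [4]. The best choice of $f$ has mostly been studied on average over an i.i.d. prior. Advani and Ganguli [5] matched the message passing equations of Bayesian estimation with those of a regularized estimator. Celentano and Montanari [6] showed that symmetric convex penalties generally miss the Bayes risk, and rotationally invariant matrices are treated in [7].

For $A=I$, Gribonval [8] proved that posterior means solve problems of the form (1). Combined with Wald's theorem that Bayes rules form a complete class [9], this answers our question for denoising. For general $A$, the corresponding regularization depends on $A$ [10], which we do not allow.

Our regularization is built from the TAP free energy of the linear model [11]. The TAP formula was proved for spherical priors in [12, 13]. For product priors, a Bayes-optimal local minimizer was found in [14]. These results concern one prior at a time. We know of no earlier result in which a matrix-independent regularization matches an arbitrary estimator at every true vector.

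## 2 Main Results

An estimator is a measurable function $\tilde x(A,y)$. Its risk is

$$\mathcal R_\sigma(\tilde x,x_0)=\frac1m\,\mathbb E\|\tilde x-x_0\|^2,$$

where the expectation is over $A$ and $\nu$ only. All regularization functions below are proper and lower semicontinuous, with bounded domain. We write $\hat x_f$ for any measurable choice of a solution of (1).

By rescaling, we take $\sigma=1$ in the first two theorems. For $R\ge1$, put

$$\mathcal B=\{x\in\mathbb R^n:\|x\|\le R\sqrt m\},\qquad \epsilon=m^{-1/48}.$$

**Theorem 1.** *Let $A$ be Gaussian. There is a constant $C$, depending only on $R$, with the following property. For all $m,n$ and every estimator $\tilde x$, there is a regularization function $f$ with domain in $\mathcal B$ such that*

$$\mathcal R_1(\hat x_f,x_0)\le \mathcal R_{1+\epsilon^2}(\tilde x,x_0)+C\epsilon\qquad\text{for every }x_0\in\mathcal B .$$

For other matrices, fix $M\ge15$. Call a law *admissible* if it has mean zero, variance one and sixth moment at most $M$. A superscript on $\mathcal R$ indicates the law of the entries of $\sqrt mA$.

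**Theorem 2.** *Let $B,\gamma_0>0$ and $m\ge\gamma_0n$. For every admissible $\mu$ and every estimator $\tilde x$, there is one regularization function $f$ such that*

$$\mathcal R^{\mu'}_1(\hat x_f,x_0)\le \mathcal R^{\mu}_{1+\epsilon^2}(\tilde x,x_0)+C\epsilon$$

*for every admissible $\mu'$ and every $x_0\in[-B,B]^n$. The constant $C$ depends only on $B,\gamma_0,M$.*

The quadratic risk cannot be replaced by the $\ell_1$ error.

**Theorem 3.** *For every $B\ge1$ there are $\gamma,\sigma,c>0$ such that the following holds for Gaussian $A$ with $m=\gamma n$. For every $f$ with domain in $\{\|x\|\le B\sqrt n\}$, some $x_0\in\{\pm1\}^n$ satisfies*

$$\mathbb E\|\hat x_f-x_0\|_1\ \ge\ \mathbb E\|\operatorname{sign}(A^Ty)-x_0\|_1+cn .$$

*This holds even if the estimator on the right receives data with noise level $2\sigma$.*

The proofs are in the Supplement.

## 3 Remarks

### 3.1 Minimax Estimation

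Let $\mathcal R^*_\sigma(\Theta)=\inf_{\tilde x}\sup_{x_0\in\Theta}\mathcal R_\sigma(\tilde x,x_0)$, with $A$ Gaussian.

**Corollary 1.** *For every nonempty $\Theta\subset\mathcal B$,*

$$\mathcal R^*_1(\Theta)\le\inf_f\sup_{x_0\in\Theta}\mathcal R_1(\hat x_f,x_0)\le\mathcal R^*_{1+\epsilon^2}(\Theta)+C\epsilon .$$

*If $\Theta$ is star-shaped, the right side can be replaced by $\mathcal R^*_1(\Theta)+C\epsilon$.*

*Proof.* The first claim follows from Theorem 1. For the second, translate the center of $\Theta$ to the origin. If $y$ observes $x_0\in\Theta$ at noise level $s\ge1$, then $y/s$ observes $x_0/s\in\Theta$ at noise level one. Hence $\mathcal R^*_s(\Theta)\le s^2\mathcal R^*_1(\Theta)$. Finally, $\mathcal R^*_1(\Theta)\le R^2$. ∎

This covers all convex subsets of $\mathcal B$, as well as its sparse vectors and low-rank matrices. The constant is exact whenever the minimax risk is of larger order than $\epsilon$.

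### 3.2 Scope of the Results

Theorem 1 imposes no relation between $n$ and $m$. It also transfers adaptivity: if one estimator is optimal over many classes at once, so is one regularization function.

The function $f$ is generally non-convex, as [6] leads one to expect. It comes from a fixed point theorem, and we do not claim that it can be found or minimized efficiently.

## 4 Technical Discussion

### 4.1 An Overview of the Proof

**A regularization for each prior.** To each finitely supported prior $\xi$ we attach a TAP functional $F_\xi$. A Gaussian comparison shows that the optimal cost obeys Kraft's inequality, as in minimum description length theory [15]. The cost is therefore essentially never below the negative log-density of $y$. The comparison is a relative of Gordon's inequality [16], its exponential version [17], and Mourtada's inequality for the Wills functional [18]. A matching upper bound uses many nearly orthogonal posterior samples, an idea of Subag [19].

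**Phase transitions.** The prior that we eventually need is not under our control. It may lie at a phase transition, where very different vectors have nearly the same cost. We perturb the data to derive an identity satisfied by all such vectors. It shows that a small ridge term selects vectors as accurate as the posterior mean at slightly higher noise, for every prior.

**From averages to individual vectors.** The minimax theorem would now give only a random mixture of regularization functions. Brouwer's theorem gives a single one. To obtain the necessary continuity, we bound the error by a difference of two optimal costs, as in [1, Lemma 1].

**Other matrices.** The same difference of costs allows Lindeberg's replacement argument, as in [1, 20].

## 5 Conclusion

For random measurements and quadratic risk, the solutions of (1) form an asymptotically complete class of estimators. For the $\ell_1$ error they do not.

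### 5.1 Future Research

We do not know whether the change in noise level in Theorem 1 can always be removed. The exponent $1/48$ has not been optimized. A multiplicative form of the theorem would be useful for rapidly vanishing risks.

---

# Supplement

## A Definitions

Until Section B.6, $A$ is Gaussian and the constants $C,c>0$ depend only on $R$. We may assume that $m$ is large, since estimators with values in $\mathcal B$ have risk at most $4R^2$. Put $\delta=\epsilon^6=m^{-1/8}$.

Let $\mathcal X\subset\mathcal B$ be finite, and let $\xi$ be a probability distribution with support $\mathcal X$. For a distribution $Q$ on $\mathcal X$, let $x_Q$ be its mean and $V_Q=\mathbb E_Q\|X-x_Q\|^2$. Let

$$\mathcal T=\{1+j/m:j=0,1,\dots\}\cap[1,5+R^2].$$

Define

$$F_\xi(x)=\min_{Q:\,x_Q=x,\ t\in\mathcal T}\Big\{\mathrm{KL}(Q\|\xi)+\frac{V_Q+m}{2t}+\frac m2\log\frac{2\pi t}{e}\Big\},\qquad f_\xi(x)=F_\xi(x)+\epsilon^3\|x\|^2 .$$

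Both functions are nonnegative and lower semicontinuous, with domain $\operatorname{conv}\mathcal X$. Also, $F_\xi(x_\xi)\le Cm$. Write

$$L(x;y)=\tfrac12\|y-Ax\|^2+F_\xi(x),\qquad U(y)=\min_xL(x;y).$$

For $s\in[1,2]$ we use two auxiliary costs:

$$L_s(Q,t;y)=\frac{\|y-Ax_Q\|^2}{2s^2}+\mathrm{KL}(Q\|\xi)+\frac{V_Q+ms^2}{2t}+\frac m2\log\frac{2\pi t}e,$$

$$H(Q,t;y)=\sqrt{\frac mt}\,\|y-Ax_Q\|+\mathrm{KL}(Q\|\xi)+\frac{V_Q}{2t}+\frac m2\log\frac{2\pi t}e .$$

They satisfy

$$L_s-H=\frac1{2s^2}\Big(\|y-Ax_Q\|-s^2\sqrt{m/t}\Big)^2\ge0.\tag{3}$$

In particular, $U=\min L_1\ge\min H$.

In Sections B.1–B.4, $x_0$ has law $\xi$ and is independent of $(A,\nu)$. For $h\in[0,1]$, let $y_h=Ax_0+(1+h)\nu$, and write $y=y_0$. Let $p_h(\cdot|A)$ be the density of $y_h$ given $A$, and put $W_h=-\log p_h(y_h|A)$.

We use the entropy inequality

$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi.\tag{4}$$

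We also use two standard identities for the Gaussian channel [21, 22]. Put $\theta=x_0/\sqrt m$ and $S_\kappa=\sqrt\kappa\,\theta+g$, with $g$ an independent standard Gaussian vector. If $\Sigma_\kappa=\operatorname{Cov}(\theta\,|\,A,y_h,S_\kappa)$, then

$$\frac{d}{d\kappa}I(x_0;S_\kappa|A,y_h)=\frac12\mathbb E\operatorname{Tr}\Sigma_\kappa,\qquad \frac d{d\kappa}\mathbb E\operatorname{Tr}\Sigma_\kappa=-\mathbb E\|\Sigma_\kappa\|_F^2.\tag{5}$$

Set $\kappa_0=m^{3/4}$ and $\mathcal M_h=\mathbb E\operatorname{Tr}\Sigma_{\kappa_0}$. Every estimator satisfies

$$\mathcal M_h\le\sum_{x\in\mathcal X}\xi(x)\,\mathcal R_{1+h}(\tilde x,x).\tag{6}$$

## B Proofs

### B.1 A Lower Bound on the Optimal Cost

**Lemma 1.** *Let $G\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$ be standard Gaussian, and let $b>0$. For any nonempty set of pairs $(x,\varphi)\in\mathbb R^n\times\mathbb R$,*

$$\mathbb E\int\sup_{(x,\varphi)}e^{-b\|y-Gx\|-\varphi}\,dy\ \le\ \int e^{-b\|y\|}dy\ \cdot\ \mathbb E\sup_{(x,\varphi)}e^{b\langle g,x\rangle-b^2\|x\|^2/2-\varphi}.$$

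*Proof.* By separability and monotone convergence, it suffices to treat finitely many pairs $(x_i,\varphi_i)$. For $\eta>0$ and $\beta>1$, put $\psi(y)=b\sqrt{\|y\|^2+\eta}$ and

$$J(p,z)=\int Z^{1/\beta}dy,\qquad Z=\sum_ie^{\beta(z_i-\psi(y-p_i))},\qquad q_i=\frac{e^{\beta(z_i-\psi(y-p_i))}}Z .$$

Take $G$ and $g$ independent. For $\alpha\in[0,1]$, evaluate $J$ at

$$p_i=\sqrt\alpha\,Gx_i,\qquad z_i=\sqrt{1-\alpha}\,b\langle g,x_i\rangle-(1-\alpha)b^2\|x_i\|^2/2-\varphi_i .$$

The first two derivatives of $Z^{1/\beta}$ are bounded by a multiple of $\sum_ie^{z_i-\psi(y-p_i)}$. Gaussian integration by parts is therefore justified, and gives

$$\frac d{d\alpha}\mathbb EJ=\frac12\sum_{i,j}\langle x_i,x_j\rangle\,\mathbb EN_{ij},\qquad N_{ij}=\nabla_{p_i}\!\cdot\!\nabla_{p_j}J-b^2\big(\partial_{z_i}\partial_{z_j}J-1_{i=j}\,\partial_{z_i}J\big).$$

Translation invariance gives $\sum_j\nabla_{p_j}J=0$, and homogeneity gives $\sum_j\partial_{z_j}J=J$. So the symmetric matrix $N$ has zero row sums. For $i\ne j$, the bound $\|\nabla\psi\|\le b$ gives

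$$N_{ij}=(\beta-1)\int Z^{1/\beta}q_iq_j\big(b^2-\langle\nabla\psi(y-p_i),\nabla\psi(y-p_j)\rangle\big)dy\ge0.$$

Hence $\sum N_{ij}\langle x_i,x_j\rangle=-\frac12\sum N_{ij}\|x_i-x_j\|^2\le0$. Compare $\alpha=1$ with $\alpha=0$, then let $\beta\to\infty$ and $\eta\to0$. ∎

**Lemma 2.** *Let $y'$ be any random vector with density $p'(\cdot|A)$ given $A$. Put*

$$Y=-\log p'(y'|A)-\min_{Q,t}H(Q,t;y').$$

*Then $\mathbb Ee^Y\le Cm$. In particular, $\mathbb EY_+\le C\log m$, and*

$$U(y')\ge-\log p'(y'|A)-\epsilon^4m$$

*with probability at least $1-Cme^{-\epsilon^4m}$.*

*Proof.* Fix $t$. Apply Lemma 1 with $b=\sqrt{m/t}$ to the pairs $\big(x_Q/\sqrt m,\ \mathrm{KL}(Q\|\xi)+V_Q/(2t)\big)$. By (4), the exponent on the right side is

$$\mathbb E_Q\Big[\frac{\langle g,X\rangle}{\sqrt t}-\frac{\|X\|^2}{2t}\Big]-\mathrm{KL}(Q\|\xi)\le\log\sum_x\xi(x)e^{\langle g,x\rangle/\sqrt t-\|x\|^2/(2t)}.$$

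The last sum has expectation one. Stirling's formula gives

$$\int e^{-b\|y\|}dy=\frac{\pi^{m/2}\,m!}{\Gamma(m/2+1)\,b^m}\le2\Big(\frac{2\pi t}e\Big)^{m/2}.$$

Thus $\mathbb E\int\sup_Qe^{-H(Q,t;y)}dy\le2$. Summing over $t$ yields $\mathbb Ee^Y\le2|\mathcal T|\le Cm$. The remaining claims follow from Markov's inequality and $U\ge\min H$. ∎

### B.2 An Upper Bound on the Optimal Cost

**Lemma 3.** *For each $h\in[0,1]$ there is a random $x_h^*\in\operatorname{conv}\mathcal X$, on an extension of the probability space, such that*

$$\mathbb E\big(L(x_h^*;y_h)-W_h-9h^2m\big)_+\le C\delta m,\tag{7}$$

$$\mathbb E|\langle x_h^*,x_h^*-x_0\rangle|\le C\sqrt\delta\,m,\qquad \mathbb E\|x_h^*-x_0\|^2\le m(\mathcal M_h+C\delta).\tag{8}$$

*Proof.* Put $s=1+h$.

**Step 1: Side information.** By (5), some $\kappa\in[\kappa_0,2\kappa_0]$ satisfies

$$\mathbb E\|\Sigma_\kappa\|_F^2\le R^2/\kappa_0\le C\delta^4.$$

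Let $D=(A,y_h,S_\kappa)$, $\bar x=\mathbb E[x_0|D]$ and $\bar\theta=\bar x/\sqrt m$. Define

$$v=\operatorname{Tr}\Sigma_\kappa,\qquad a=\operatorname{Tr}(A\Sigma_\kappa A^T),\qquad \Delta=\frac m2\,\mathbb E\Big[\log\Big(1+\frac v{s^2}\Big)-\frac a{s^2}\Big].$$

Since $y_h-A\bar x=\mathbb E[s\nu|D]$, we have

$$\mathbb E\|y_h-A\bar x\|^2=m(s^2-\mathbb Ea).\tag{9}$$

Together with $v\le R^2$, this gives $|\Delta|\le Cm$. The side information carries at most $\kappa R^2/2\le C\delta m$ nats. Hence

$$I(x_0;D)\le Cm,\qquad I(x_0;D)+\frac m2\log(2\pi es^2)\le\mathbb EW_h+C\delta m.\tag{10}$$

The statistic $\|y_h\|^2/m-s^2$ estimates $\|\theta\|^2$ with mean squared error at most $C/m$. Also, $\mathbb E\|\Sigma_\kappa\|_F\le C\delta^2$. Expanding $\|\theta-\bar\theta\|^2$, we obtain

$$\mathbb E\langle\bar\theta,\theta-\bar\theta\rangle^2\le C\delta^2,\qquad \mathbb E\big(\|\theta-\bar\theta\|^2-v\big)^2\le C\delta^2.\tag{11}$$

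**Step 2: A convex problem.** By a posterior sample we mean a draw from the law of $x_0$ given $D$, conditionally independent of everything else. Let $z$ be the average of $k=\lceil1/\delta\rceil$ posterior samples. Let $t\in\mathcal T$ be nearest to $s^2+v$. Consider

$$J(Q)=L_s(Q,t;y_h)+\frac{\|x_Q-z\|^2}{2t}.$$

The sum $V_Q+\|x_Q-z\|^2=\mathbb E_Q\|X-z\|^2$ is linear in $Q$, so $J$ is strictly convex. Let $Q^*$ be its minimizer. Put $x_h^*=x_{Q^*}$ and $u^*=(y_h-Ax_h^*)/s^2$. Comparison with $Q=\xi$ shows that $\mathbb E\|u^*\|^2\le Cm$.

Round $u^*$ to a nearest point $u$ of $m^{-1/2}(\mathbb Z+\frac12)^m$. Then $u\ne0$, $\|u-u^*\|\le1$, and the entropy of $u$ is at most $Cm\log m$. Define

$$e=u/\|u\|,\qquad T=(z,t,u,A^Te),\qquad A_\perp=(I-ee^T)A.$$

Let $\mathcal G_e$ be the law of $(I-ee^T)A$ for a deterministic $e$. For such an $e$, this matrix is independent of $A^Te$. The chain rule for relative entropy therefore gives

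$$\mathcal J:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A_\perp|T)\,\|\,\mathcal G_e\big)\le I(A;z,t,u)\le kI(x_0;D)+Cm\log m\le Cm/\delta.\tag{12}$$

**Step 3: The information missing from $T$.** We claim that

$$I(x_0;D|T)\ge\Delta-C\delta m.\tag{13}$$

Let $X$ be the $n\times K$ matrix of $K=\lceil\delta^{-2}\rceil$ new posterior samples $X_1,\dots,X_K$. Let $O$ be a $K\times(K-1)$ matrix whose columns are orthonormal and orthogonal to the all-ones vector. Put $\Gamma_{ij}=\langle X_i-\bar x,X_j-\bar x\rangle/m$. Then

$$(XO)^TXO=m\,O^T\Gamma O,\qquad \mathbb E\|AXO\|_F^2=(K-1)m\,\mathbb Ea.$$

The samples are conditionally independent given $(D,T)$. By subadditivity of entropy and data processing,

$$K\,I(x_0;D|T)\ge I(X;A_\perp|T)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A_\perp|T,X)\,\|\,\mathcal G_e\big)-\mathcal J .$$

Apply (4) to the function $-\|A_\perp XO\|_F^2/(2s^2)$ and evaluate the Gaussian integral. This yields

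$$K\,I(x_0;D|T)\ge\frac{m-1}2\,\mathbb E\log\det\Big(I+\frac{O^T\Gamma O}{s^2}\Big)-\frac{(K-1)m\,\mathbb Ea}{2s^2}-\mathcal J .$$

For $i\ne j$ we have $\mathbb E\Gamma_{ij}^2=\mathbb E\|\Sigma_\kappa\|_F^2\le C\delta^4$. With (11), this gives $\mathbb E\|\Gamma-vI\|_F^2\le CK\delta^2$. The log-determinant differs from $(K-1)\log(1+v/s^2)$ by at most $\sqrt K\|\Gamma-vI\|_F$, whose mean is at most $CK\delta$. Dividing by $K$ and using (12) proves (13).

**Step 4: The value of the convex problem.** Let $Q'$ be the law of $x_0$ given $T$. By first-order optimality, $Q^*$ remains a minimizer when the residual term of $J$ is linearized at $Q^*$. Hence

$$J(Q^*)\le\langle u^*,y_h-Ax_{Q'}\rangle-\frac{s^2}2\|u^*\|^2+\mathrm{KL}(Q'\|\xi)+\frac{\mathbb E_{Q'}\|X-z\|^2+ms^2}{2t}+\frac m2\log\frac{2\pi t}e.\tag{14}$$

Replacing $u^*$ by $u$ changes the right side by at most $C(1+\|u^*\|+\|y_h\|+\|Ax_{Q'}\|)$. To bound the last norm, split it along $e$ and $e^\perp$:

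- The component $\langle e,Ax_{Q'}\rangle=\mathbb E[\langle e,Ax_0\rangle|T]$ has mean absolute value at most $R\sqrt m$.
- Applying (4) to $\|A_\perp x_{Q'}\|^2/(4R^2)$ gives $\mathbb E\|A_\perp x_{Q'}\|^2\le C(m+\mathcal J)$.

So the replacement costs at most $C\sqrt{m/\delta}\le C\delta m$ in expectation.

The vector $A^Tu$ is a function of $T$, and $T$ is conditionally independent of $x_0$ given $D$. Consequently,

$$\mathbb E\langle u,Ax_{Q'}\rangle=\mathbb E\langle u,Ax_0\rangle=\mathbb E\langle u,A\bar x\rangle,$$

$$\mathbb E\,\mathrm{KL}(Q'\|\xi)=I(x_0;D)-I(x_0;D|T),\qquad \mathbb E\frac{\mathbb E_{Q'}\|X-z\|^2}{2t}=\mathbb E\frac{mv(1+1/k)}{2t}.$$

Insert these identities in (14). Use $\langle u,r\rangle-s^2\|u\|^2/2\le\|r\|^2/(2s^2)$, equation (9), and $|t-s^2-v|\le1/m$. We obtain

$$\mathbb EJ(Q^*)\le I(x_0;D)+\frac m2\log(2\pi es^2)+\Delta-I(x_0;D|T)+C\delta m\le\mathbb EW_h+C\delta m,$$

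where the last step uses (10) and (13).

**Step 5: Conclusion.** Evaluate all costs at $(Q^*,t;y_h)$. Then

$$J-W_h=(H-W_h)+(L_s-H)+\frac{\|x_h^*-z\|^2}{2t}.$$

The last two terms are nonnegative, and Lemma 2 gives $\mathbb E(W_h-H)_+\le C\log m$. So each of $(H-W_h)_+$, $L_s-H$ and $\|x_h^*-z\|^2$ has mean at most $C\delta m$. By (3),

$$L(x_h^*;y_h)\le L_1\le H+8(L_s-H)+9h^2m,$$

which proves (7).

Since $\mathbb E\|z-\bar x\|^2\le R^2m/k$, we also have $\mathbb E\|x_h^*-\bar x\|^2\le C\delta m$. The first part of (8) now follows from (11). The second follows from

$$\mathbb E\|x_h^*-x_0\|^2=m\,\mathbb Ev+\mathbb E\|x_h^*-\bar x\|^2,\qquad \mathbb Ev\le\mathcal M_h .\qquad∎$$

### B.3 An Identity for All Near-Minimizers

Write

$$r(x)=y-Ax,\qquad \tau(x)=1+\frac{\langle x_0,x_0-x\rangle}m .$$

Let $e_0=x_0/\|x_0\|$, or any fixed unit vector if $x_0=0$, and put $g_0=\sqrt m\,Ae_0$. Let $\mathcal E$ be the event that $\|\nu\|,\|g_0\|\le2\sqrt m$ and $\|Ax_\xi\|\le2R\sqrt m$. It has probability at least $1-Ce^{-cm}$.

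On $\mathcal E$, we have $U(y_h)\le L(x_\xi;y_h)\le Cm$ for all $h\in[0,1]$. Since $F_\xi\ge0$, every vector of cost $O(m)$ has a residual of norm $O(\sqrt m)$.

**Lemma 4.** *Fix $C_0>0$, on which the constants may now depend. With probability at least $1-C\epsilon$, every $x$ with $L(x;y)\le U(y)+C_0\epsilon^2m$ satisfies*

$$|\tau(x)|\ge c,\qquad\Big|\frac{\langle r(x),\nu\rangle}m-\frac1{\tau(x)}\Big|\le C\epsilon.$$

*Proof.* We work on $\mathcal E$ and write $r=r(x)$ and $w=x-x_0$. None of the events below depends on $x$.

**Step 1: Scaling.** By (7) with $h=0$, we have $U(y)\le W_0+\epsilon^2m$ with probability at least $1-C\epsilon$. Apply Lemma 2 to $y'=(1\pm\epsilon)y$. Outside another event of probability $C\epsilon$,

$$W_0+m\log(1\pm\epsilon)-\epsilon^4m\le U((1\pm\epsilon)y)\le L(x;y)\pm\epsilon\langle r,y\rangle+C\epsilon^2m .$$

Using both signs gives

$$|\langle r,y\rangle-m|\le C\epsilon m.\tag{15}$$

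**Step 2: Rotation.** For $\alpha=\pm\epsilon$, define

$$A_\alpha=A+\frac{(\cos\alpha-1)g_0+\sin\alpha\,\nu}{\sqrt m}\,e_0^T,\qquad \nu_\alpha=\cos\alpha\,\nu-\sin\alpha\,g_0 .$$

This rotates the Gaussian pair $(g_0,\nu)$. So, given $x_0$, the pair $(A_\alpha,\nu_\alpha)$ has the law of $(A,\nu)$. Let $U_\alpha$ be the optimal cost for the matrix $A_\alpha$ and the data $A_\alpha x_0+\nu_\alpha$.

As a function of $(\sqrt mA,\nu)$, the cost $U$ is locally Lipschitz. Its squared gradient is almost everywhere at most $(1+4R^2)\|\hat r\|^2\le CU$, where $\hat r$ is an optimal residual. The Gaussian Poincaré inequality gives $\operatorname{Var}(U|x_0)\le Cm$. Hence $U_{\pm\epsilon}\ge U-\epsilon^2m$ with probability at least $1-C/(\epsilon^4m)\ge1-C\epsilon$.

The residual of $x$ in the rotated problem is

$$r-\sin\alpha\,\Big(g_0+\frac{\langle e_0,w\rangle}{\sqrt m}\,\nu\Big),$$

up to a vector of norm $C\epsilon^2\sqrt m$. Using $x$ as a candidate in both rotated problems gives

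$$\Big|\langle r,g_0\rangle+\frac{\langle e_0,w\rangle}{\sqrt m}\langle r,\nu\rangle\Big|\le C\epsilon m .$$

Multiply by $\|x_0\|/\sqrt m$, substitute $Ax_0=y-\nu$, and use (15). The result is

$$|m-\tau(x)\langle r,\nu\rangle|\le C\epsilon m.$$

Since $|\langle r,\nu\rangle|\le Cm$, both claims follow. ∎

### B.4 A Bound That Holds for Every Prior

Let $\Phi(x)=\frac12\|y-Ax\|^2+f_\xi(x)$, and define

$$\Lambda_\xi=\sup_x\Big\{\frac{\|x-x_0\|^2}m-\frac{4R^2}{\epsilon^4m}\big(\Phi(x)-\min\Phi\big)\Big\}.\tag{16}$$

Then $\|\hat x_{f_\xi}-x_0\|^2/m\le\Lambda_\xi\le4R^2$.

**Lemma 5.** *For every $\mathcal X$ and $\xi$, we have $\mathbb E\Lambda_\xi\le\mathcal M_{\epsilon^2}+C\epsilon$.*

*Proof.* Let $\mathcal H$ consist of $\epsilon^2$ and the numbers $j\epsilon^4$, for integers $1\le j\le(1+2R^2)^2/\epsilon+1$. For large $m$, all its elements are at most $\epsilon^2$. Apply Lemmas 2 and 3, Markov's inequality and a union bound. With probability at least $1-C\epsilon$, every $h\in\mathcal H$ satisfies

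$$L(x_h^*;y_h)\le U(y_h)+C\epsilon^4m,\qquad|\langle x_h^*,x_h^*-x_0\rangle|\le\epsilon m.\tag{17}$$

We work on this event, on $\mathcal E$, and on the event of Lemma 4.

**Step 1: A basic inequality.** Only vectors with $\Phi(x)\le\min\Phi+\epsilon^4m$ matter in (16), since the others give a negative value. Take such an $x$. For $h\in\mathcal H$, its near-optimality and (17) give

$$L(x;y)+\epsilon^3\|x\|^2\le L(x_h^*;y)+\epsilon^3\|x_h^*\|^2+\epsilon^4m,$$

$$L(x_h^*;y)+h\langle r(x_h^*),\nu\rangle\le L(x;y)+h\langle r(x),\nu\rangle+C\epsilon^4m .$$

We have $L(x;y)\le U(y)+C\epsilon^3m$, and both residuals have norm at most $C\sqrt m$. The second inequality then gives $L(x_h^*;y)\le U(y)+C\epsilon^2m$. So Lemma 4 applies to both vectors.

Put $\tau=\tau(x)$ and $\tau_h=\tau(x_h^*)$. Adding the two inequalities gives

$$\epsilon^3\,\frac{\|x\|^2-\|x_h^*\|^2}m\le h\Big(\frac1\tau-\frac1{\tau_h}\Big)+C(h\epsilon+\epsilon^4).\tag{18}$$

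We also use the identity

$$\frac{\|x-x_0\|^2}m=\frac{\langle x,x-x_0\rangle}m+\tau(x)-1.\tag{19}$$

Together with (17), it shows that $1-\epsilon\le\tau_h\le1+2R^2$.

**Step 2: Correlation with $x_0$.** Taking $h=\epsilon^2$ in (18) gives $1/\tau\ge1/\tau_{\epsilon^2}-C\epsilon$. Hence

$$c\le\tau\le\tau_{\epsilon^2}+C\epsilon.\tag{20}$$

**Step 3: The norm of $x$.** Since $\tau\le1+2R^2$, some $h\in\mathcal H$ satisfies $|h-\epsilon^3\tau^2|\le\epsilon^4$. For this $h$, inequality (18) gives

$$\frac{\|x\|^2-\|x_h^*\|^2}m\le\tau-\frac{\tau^2}{\tau_h}+C\epsilon\le\tau_h-\tau+C\epsilon .$$

Now $\tau_h-\tau=\langle x_0,x-x_h^*\rangle/m$. Therefore

$$\langle x,x-x_0\rangle\le\langle x_h^*,x_h^*-x_0\rangle+C\epsilon m\le C\epsilon m .$$

Combining this with (17), (19) and (20), we get

$$\frac{\|x-x_0\|^2}m\le\tau_{\epsilon^2}-1+C\epsilon\le\frac{\|x^*_{\epsilon^2}-x_0\|^2}m+C\epsilon .$$

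The right side thus bounds $\Lambda_\xi$ outside an event of probability $C\epsilon$. Take expectations and use (8). ∎

### B.5 Proof of Theorem 1

Projecting $\tilde x$ onto $\mathcal B$ does not increase its risk, so we assume that it takes values in $\mathcal B$. Let $\mathcal X\subset\mathcal B$ be a finite $\epsilon$-net of $\mathcal B$, with $N\ge2$ points. For $\xi$ of full support and $x\in\mathcal B$, put

$$\varphi_\xi(x)=\mathbb E_{x_0=x}\Lambda_\xi-\mathcal R_{1+\epsilon^2}(\tilde x,x)\in[-4R^2,4R^2].$$

Lemma 5 and (6) give

$$\sum_{x\in\mathcal X}\xi(x)\varphi_\xi(x)\le C\epsilon\qquad\text{for every such }\xi.\tag{21}$$

On $\operatorname{conv}\mathcal X$ we have $|f_\xi-f_{\xi'}|\le\max_x|\log\xi(x)-\log\xi'(x)|$. By (16), $\varphi_\xi(x)$ is therefore continuous in $\xi$. Set $\beta=(\log N)/\epsilon$ and consider the map

$$\xi\longmapsto\Big(\frac{e^{\beta\varphi_\xi(x)}}{\sum_{x'\in\mathcal X}e^{\beta\varphi_\xi(x')}}\Big)_{x\in\mathcal X}.$$

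It maps the compact convex set of distributions with all masses at least $e^{-8\beta R^2}/N$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi$. At this point,

$$\max_{x\in\mathcal X}\varphi_\xi(x)\le\frac1\beta\log\sum_xe^{\beta\varphi_\xi(x)}=\sum_x\xi(x)\varphi_\xi(x)+\frac1\beta\sum_x\xi(x)\log\frac1{\xi(x)}\le(C+1)\epsilon .$$

It remains to pass from $\mathcal X$ to $\mathcal B$. Suppose that $\|x-x'\|\le\epsilon$. At any noise level of at least one, the corresponding laws of $(A,y)$ have relative entropy at most $\epsilon^2/2$. Their total variation distance is thus at most $\epsilon/2$. For fixed $(A,y)$, both $\Lambda_\xi$ and $\|\tilde x-x_0\|^2/m$ are bounded by $4R^2$ and are $4R$-Lipschitz in $x_0$. Hence $|\varphi_\xi(x)-\varphi_\xi(x')|\le C\epsilon$, and $f=f_\xi$ has the required property. ∎

### B.6 Proof of Theorem 2

The constants now depend on $B,\gamma_0,M$. The cube lies in $\mathcal B$ for $R=\max(1,B/\sqrt{\gamma_0})$.

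**Lemma 6.** *Let $\rho$ be a nonzero finite measure on $[-2B,2B]^n$, let $s\in[1,2]$, and let $\beta>0$. The expectations of*

$$\Psi(A)=-\frac1\beta\log\int e^{-\beta\|s\nu-Aw\|^2/2}\,d\rho(w)$$

*under two admissible laws differ by at most $C(1+\beta^2)\sqrt m$.*

*Proof.* Replace the entries of $A$ one at a time. Let $r=s\nu-Aw$, and let $\langle\cdot\rangle$ denote the Gibbs average associated with $\Psi$. Differentiation gives

$$|\partial^3\Psi/\partial A_{ij}^3|\le C(1+\beta^2)\big(1+\langle|r_i|^3\rangle\big).$$

The weight $e^{-\beta r_i^2/2}$ decreases in $|r_i|$. By Chebyshev's association inequality, removing it from the Gibbs measure can only increase $\langle|r_i|^3\rangle$. The remaining measure is independent of row $i$ and of $\nu_i$. So, when $A_{ij}$ is fixed at a value $a$, a fourth-moment computation gives $\mathbb E\langle|r_i|^3\rangle\le C(1+|a|^3)$.

Expand $\Psi$ in $A_{ij}$ around zero. The terms of order at most two have the same expectation under both laws. The expected remainder is at most

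$$C(1+\beta^2)\,\mathbb E\big(|A_{ij}|^3+|A_{ij}|^6\big)\le C(1+\beta^2)m^{-3/2}.$$

Sum over the $mn\le Cm^2$ entries. ∎

Take $\mathcal X$ to be an $\epsilon$-net of the cube, contained in the cube.

**Step 1: The competitor.** Let $h=\epsilon^2$ and $s=1+h$. Up to additive constants independent of the law, $I(x_0;y_h|A)$ and $I(x_0;y_h,S_{\kappa_0}|A)$ are averages of expressions $\beta\,\mathbb E\Psi$ with $\beta=s^{-2}$. The measure $\rho$ depends only on $(x_0,S_{\kappa_0})$.

By Lemma 6, $I(x_0;S_{\kappa_0}|A,y_h)$ changes by at most $C\sqrt m$ when the Gaussian law is replaced by $\mu$. The identities (5) hold for both laws, so

$$\frac{\kappa_0}2\,\mathcal M_h\le\frac{\kappa_0}2\sum_x\xi(x)\,\mathcal R^\mu_{1+h}(\tilde x,x)+C\sqrt m .$$

Since $\sqrt m/\kappa_0\le\epsilon$, inequality (21) remains true with $\mathcal R^\mu$ in the definition of $\varphi_\xi$. Section B.5 then gives a prior $\xi$ such that, at every $x_0$ in the cube, the Gaussian expectation of $\Lambda_\xi$ is at most $\mathcal R^\mu_{1+\epsilon^2}(\tilde x,x_0)+C\epsilon$.

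**Step 2: The solution of (1).** Fix $x_0$. By (16), $\Lambda_\xi$ equals $4R^2/(\epsilon^4m)$ times a difference of two costs of the form

$$\min_{w\in[-2B,2B]^n}\big\{\tfrac12\|\nu-Aw\|^2+\chi(w)\big\},$$

with $\chi$ deterministic.

Divide this cube into at most $e^{Cm\log m}$ cells of side at most $m^{-2}$. On each cell, replace $\chi$ by its infimum and evaluate the residual at the center. Since $\mathbb E\|A\|_F^2=n$, the expected cost changes by at most $C$. Replacing the minimum over cells by a soft minimum $\Psi$ changes it by at most $Cm(\log m)/\beta$.

Take $\beta=m^{1/6}$ and apply Lemma 6. The expected costs under $\mu'$ and under the Gaussian law differ by at most $Cm^{5/6}\log m\le C\epsilon^5m$. So the expectations of $\Lambda_\xi$ differ by at most $C\epsilon$, and $f=f_\xi$ proves the theorem. ∎

### B.7 Proof of Theorem 3

Let $\rho$ be the reciprocal of a large integer, and set $\gamma=\rho^2$ and $\sigma^2=\rho^{-3}$. Draw $x_0$ uniformly from $\{\pm1\}^n$, and put $\bar x=\mathbb E[x_0|A,y]$.

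**Step 1: The posterior mean is nearly linear.** Pinsker's inequality and the independence of the coordinates give

$$\mathbb E\|\bar x\|^2\le2I(x_0;y|A)\le m\log(1+\rho)\le\rho^3n.$$

For $z=\rho^3A^Ty$, direct computation gives

$$\mathbb E\langle z,\bar x\rangle=\rho^3n,\qquad \mathbb E\|z\|^2=\rho^6n\Big(\sigma^2+\frac{m+n+1}m\Big)\le(\rho^3+3\rho^4)n .$$

Hence $\mathbb E\|\bar x-z\|^2\le3\rho^4n$.

**Step 2: Regularized least squares.** Write $\hat x=\hat x_f$. Let $\hat x'$ be the solution for the same $x_0$ and an independent copy of $(A,\nu)$. Then $\mathbb Ef(\hat x')=\mathbb Ef(\hat x)$, and this value is finite. Using $\hat x'$ as a candidate in (1) gives

$$\mathbb E\|y-A\hat x\|^2\le\mathbb E\|y-A\hat x'\|^2\le n/\rho+(B+1)^2n .$$

Since $\mathbb E\|y\|^2\le2n/\rho$, it follows that $\mathbb E\langle A\hat x,y\rangle\le C_Bn/\rho$, where $C_B$ depends only on $B$. By Step 1,

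$$\mathbb E\langle\hat x,x_0\rangle=\mathbb E\langle\hat x,\bar x\rangle\le\rho^3\,\mathbb E\langle A\hat x,y\rangle+\sqrt3B\rho^2n\le C_B\rho^2n .$$

We have $\|\hat x-x_0\|_1\ge n-\langle\hat x,x_0\rangle$. So some $x_0$ satisfies $\mathbb E\|\hat x-x_0\|_1\ge(1-C_B\rho^2)n$.

**Step 3: The competitor.** Fix any $x_0\in\{\pm1\}^n$ and a noise level of at most $2\sigma$. Given the column $a_i$ of $A$, the variable $x_{0i}(A^Ty)_i/\|a_i\|$ is Gaussian, with mean $\|a_i\|$ and variance at most $5\rho^{-3}$. The probability that $\|a_i\|\ge1/2$ is bounded below by an absolute constant. Therefore

$$\mathbb E\|\operatorname{sign}(A^Ty)-x_0\|_1\le(1-c_0\rho^{3/2})n$$

for an absolute $c_0>0$. Choose $\rho$ so small that $C_B\rho^2\le c_0\rho^{3/2}/2$. ∎
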